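# How close to 2:1 can Dragonfly+ get when groups spray on their own?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ulmeanu, Raiciu and Drăcea show that Valiant routing gives the max-host Dragonfly+ a 2:1 oversubscription ratio in expectation. Their high probability bounds for permutations weaken as the radix $k$ grows. We ask how far such bounds can be pushed by *local* sprayers: the groups share a random seed, each routes its packets knowing only its own destinations, and paths use at most two global links. Each host sends a batch of $W$ packets, and the ratio is the largest link load divided by $W$.

For any global wiring, we construct a local sprayer whose ratio on any fixed permutation is at most $2+(\sqrt{2/\pi}+o(1))/\sqrt W$ with high probability, as $k,W\to\infty$. The radix does not appear in the second term.

We also prove that the constant $\sqrt{2/\pi}$ is optimal when $W\to\infty$ and $W=o(k^{4/3})$. In this range, no wiring and no local sprayer can guarantee a smaller constant on every permutation, even with a success probability of only 1%.

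## I. Introduction

Dragonfly+ [2] connects about $k^4/16$ hosts at diameter three using radix-$k$ switches. Two groups share only one global link, so traffic between them is sprayed over intermediate groups, following Valiant [3].

Ulmeanu, Raiciu and Drăcea [1] prove that this costs at most a factor of 2 in expected link load when hosts send and receive at most line rate. They then seek bounds that hold with high probability (w.h.p.) on permutations. They try Chernoff bounds, retransmissions and Power-of-Two-Choices spraying, and each estimate degrades with the radix. They close by suggesting that one bound may hold for every radix.

We study this question for link loads, allowing any sprayer that has no information about other sender groups. Below, $h=k/2$.

| Sprayer | Worst-case permutation ratio, w.h.p. | Range |
|---|---|---|
| Valiant [1] | at most $2.67$, $3.13$, $3.61$ | $W=962$; $h=2,3,4$ |
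| Valiant (Observation III.1) | $2+O\big(\sqrt{\log h/W}+\log h/W\big)$ | all $h,W$ |
| **Ours (Theorem IV.8)** | at most $2+(\sqrt{2/\pi}+o(1))/\sqrt W$ | $h,W\to\infty$ |
| **Any local sprayer (Theorem V.8)** | at least $2+(\sqrt{2/\pi}-o(1))/\sqrt W$ | $W\to\infty$, $W=o(h^{4/3})$ |

Section II defines the model, and Section III discusses earlier bounds and related work. Section IV builds the sprayer, and Section V proves the matching lower bound. Section VI concludes.

## II. Problem definition

Let $n=h^2$. There are $n+1$ groups and $N=n(n+1)$ hosts. A group has $h$ leaves, fully connected to $h$ spines. Each leaf has $h$ hosts and each spine has $h$ global *ports*. A group has one port facing each other group. The *wiring* decides which ports share a spine, and is arbitrary throughout.

A link consists of two one-way sub-links. An *uplink* goes from a leaf to a spine, and a *downlink* goes the other way. We use the five path types of [1], where $L$ is a local hop and $G$ a global one.

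| Type | Route |
|---|---|
| $L^2$, $L^4$ | inside one group, turning at a leaf or at a spine |
| $L^2GL^2$ | direct |
| $L^2G^2L^2$ | 1-indirect: through one spine of an intermediate group |
| $L^2GL^2GL^2$ | 2-indirect: through two of its spines and a leaf |

The port by which a packet leaves its group fixes its whole path, except for the intermediate leaf of a 2-indirect path.

**Notation II.1.** In a permutation pattern, host $i$ sends $W$ packets to host $\mathrm{pe}(i)\ne i$. The *load* of a sub-link is the number of packets crossing it. The *view* of a group is the restriction of $\mathrm{pe}$ to its hosts. We write $x_+=\max(x,0)$.

**Assumption II.2 (local sprayer).** All groups know the wiring and a random seed, drawn independently of the permutation. Each group chooses the spines and ports of its own packets as a function of the seed and its view. An intermediate group chooses the leaves of 2-indirect packets, and may look at the whole batch that reaches it.

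This includes Valiant routing, hashing and round robin. It also includes Power-of-Two-Choices applied to a group's own packet counts. It excludes senders that react to other groups' traffic, for example through congestion feedback.

## III. Earlier bounds discussion

The Chernoff argument of [1] requires every flow to be spread evenly over all $n$ ports. This is impossible once $n>W$. It is enough to bound the total on each sub-link.

**Observation III.1.** Under Valiant routing, each of the $3N$ switch-to-switch loads is a sum of independent indicators, with mean at most $2W$ by [1]. Let $x=\ln(300N)$. By Bernstein's inequality and a union bound, with probability at least 99% all loads are at most
$$2W+2\sqrt{Wx}+2x/3 .$$

For $W=962$, this already gives a load ratio below $2.67$ for all $h\le10^8$. Some dependence on the radix remains unavoidable for Valiant routing. For fixed $W$, throwing $nW$ packets into $n$ ports gives a maximum of order $\log h/\log\log h$ [4].

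**Observation III.2.** Power-of-Two-Choices balances the first global hop. The second hop collects packets from many sender groups that do not see each other, so balancing each sender does not balance it.

Destination-based rotation addresses the analogous problem in fat trees, in DRB [5] and Ofan [6]. We borrow their idea of organizing paths by destination. The square-root bounds in [6] concern the queues of particular sprayers, while ours concern the loads of all local sprayers. Ferreira et al. [7] prove a lower bound for online unsplittable routing in Clos networks. Like them, we use independent copies of a small instance to remove the algorithm's randomness.

Load balancing without communication was studied by Papadimitriou and Yannakakis [8]. Balancing randomly offered choices by network flows appears in [9], [10].

## IV. Oversubscription: a radix-independent upper bound

**Section Overview IV.1.** The seed reserves $d$ slots for every receiving host, where $d$ is slightly above $W$. The reservations are perfectly balanced on the receiver side. Each sender group then discards $d-W$ slots per host to balance its own side. The main difficulty is making the same discarded slots relieve both its ports and its uplinks.

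Fix a permutation. In this section, $o(\cdot)$ refers to $\min(d,h)\to\infty$, uniformly over wirings and permutations.

### A. Receiver-side bound

Number the hosts of a group $(\ell,j)$ by leaf and position, and its ports by spine and position. Draw independent uniform permutations $f_\ell$ and $g_\sigma$ of $[h]$, one per leaf and one per spine. They define a *layer*
$$\varphi(\ell,j)=(\sigma,g_\sigma(\ell)),\qquad \sigma=f_\ell(j).$$
This is a bijection from hosts to ports that uses each spine-leaf pair once. Its inverse has the same form, with leaves and spines exchanged.

The seed contains $d$ independent layers for every group. If host $i$ of group $a$ sends to group $y$, each layer $\varphi$ of $y$ gives $i$ one *slot*. The slot allows one packet to enter $y$ through the port $\varphi(\mathrm{pe}(i))$.

If that port faces a group $m\ne a$, the packet leaves $a$ by the port facing $m$. If it faces $a$, the packet leaves by the port facing $y$. This defines a bijection from the ports of $y$ to those of $a$. When $y=a$ we use the identity, and the packet turns at that port's spine, or at its leaf if the hosts share one. Charging such a packet to the port and the uplink only overcounts.

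**Property IV.2.** Whichever slots are used, each global sub-link carries at most $d$ second-hop packets, and each downlink carries at most $d$ packets on their final descent.

Indeed, each layer contributes at most one packet to each.

### B. Sender-side bound

Fix a sender group. For a set $S$ of its hosts and a set $T$ of its ports, let $e(S,T)$ count the slots of $S$ that leave through $T$.

**Property IV.3.** Counting only the slots from $r$ fixed layer indices, let $\mu=r|S||T|/n$.

1. $e(S,T)$ is distributed as a sum of independent Bernoulli variables, with total mean $\mu$.
2. For disjoint sets $T_j$, the variables $e(S,T_j)$ are negatively associated. So are the $e(S_j,T)$ for disjoint $S_j$.
3. Let $Z=\sum_{i\in S,\,m\in T}p(i)q(m)e(i,m)$, with fixed weights $p(i),q(m)\in[0,1]$. Then
$$P\big(|Z-\mathbb EZ|>3\sqrt{\mu h}+4h\big)\le 2e^{-2h}.$$

*Proof.* A polynomial is *stable* if it has no zero with all variables in the open upper half-plane. We use three facts from [11].

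- Stability survives products, identifying variables, and setting a variable to 1, provided the result is nonzero.
- It survives *polarization*. For a variable $z$ of degree at most $h$, this replaces $z^j$ by the average of the squarefree degree-$j$ monomials in $h$ new variables.
- A random set with a stable generating polynomial has negatively associated indicators.

Take one layer and a fixed set $A$ of receiving hosts. Each leaf independently maps its part of $A$ to a uniform set of spines of fixed size. The counts per spine therefore have a stable generating polynomial, since it is a product of polarized monomials. Given these counts, $\varphi(A)$ consists of independent uniform subsets of each spine's ports. Its generating polynomial is obtained by polarizing every spine variable, so it is stable. By symmetry, the same holds for the preimage of a fixed set of ports.

Set the variables of a subset to $z$ and the rest to 1. The result is real-rooted, hence a product of Bernoulli generating functions. Layers are independent and each slot is uniform, so (1) follows. Negative association survives independent unions and increasing functions of disjoint subfamilies [12], which gives (2).

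By (1), every rectangle $S'\times T'\subseteq S\times T$ satisfies
$$\mathbb E\exp\big(\theta(e(S',T')-\mathbb Ee(S',T'))\big)\le e^{\mu\theta^2}\qquad(|\theta|\le1).$$
Decomposing $p$ and $q$ into level sets writes $Z$ as an average of such counts. By Jensen's inequality, $Z$ obeys the same bound. Markov's inequality with $\theta=\pm\min(1,\sqrt{2h/\mu})$ gives (3). ∎

We call ports and uplinks *bins*. A slot lies in one bin of each kind, and each bin receives one slot per layer index in expectation. A *pool* has $J$ hosts and $J$ bins. It is either a group with its ports ($J=n$) or a leaf with its uplinks ($J=h$).

We first give the slots fractional weights $z\in[0,1]$. The *overflow* of a pool is $\sum_b(z(b)-d)_+$, where $z(b)$ is the total weight in bin $b$. A small overflow can be removed without taking much from any single host.

**Property IV.4.** With probability $1-O(h^{-5})$, the following holds for all pools in the network and all weightings. If a pool has overflow $\Omega$, its weights can be decreased so that each of its bins has weight at most $d$, and each host loses at most $\lambda=\max(10,3\Omega/J)$.

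*Proof.* We must split each slot's weight between its host, of capacity $\lambda$, and its bin, of capacity $d$. By max-flow min-cut, it suffices that
$$z(S,T)\le\lambda|S|+d|T|$$
for all sets $S$ of hosts and $T$ of bins in the pool. Write $s=|S|$ and $t=|T|$.

If $s\ge J/3$, then $z(S,T)\le dt+\Omega\le dt+\lambda s$. If $t\ge s$, then $z(S,T)\le ds\le dt$.

Otherwise $t<s<J/3$. The number of slots between $S$ and $T$ has mean $dst/J$. By Property IV.3(1) and Chernoff's bound with $e^\theta=J/s$, it exceeds $10s+dt$ with probability at most
$$\exp\big(dt(1-s/J)-(10s+dt)\ln(J/s)\big)\le(s/J)^{10s}.$$
For each $s$ there are at most $(eJ/s)^{2s}$ pairs $(S,T)$. A pool therefore fails with probability at most
$$\sum_{1\le s<J/3}\big(e^2(s/J)^8\big)^s=O(J^{-8}).$$
There are $O(h^3)$ pools. ∎

**Property IV.5.** Let $\Delta=\sqrt{d/(2\pi)}$. With probability $1-O(h^{-5})$, there is a weighting in which every host has weight at least $d-\Delta$ and every pool has overflow $o(J\sqrt d)$.

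*Proof.* Call the last $d_1=\lceil d^{3/4}\rceil$ layers *late* and the first $d_0=d-d_1$ *early*. Let $e_0(b)$ and $e_1(b)$ count the early and late slots in bin $b$. Put $M=\min(d,h)^{1/10}$. A *row* is the set of ports of one spine, uplinks of one leaf, or hosts of one leaf.

*i. The early excess.* Let $v(b)=(e_0(b)-d_0)_+$. A sum of independent Bernoulli variables is dominated in convex order by the Poisson variable of the same mean. Stirling's formula gives
$$\mathbb Ev(b)\le d_0\,\frac{e^{-d_0}d_0^{d_0}}{d_0!}\le\Delta .$$
Define $u(b)=\min(v(b),M\sqrt d)+c_b$, choosing the constant $c_b\in[0,\Delta]$ so that $\mathbb Eu(b)=\Delta$. For large $d$,
$$0\le u(b)\le2M\sqrt d\le\sqrt{d_1\Delta}.$$

Writing $(\ell,\sigma)$ for an uplink, consider the averages
$$\frac1h\sum_{m\in\sigma}u(m),\qquad \frac1h\sum_\ell u(\ell,\sigma),\qquad \frac1h\sum_\sigma u(\ell,\sigma). \tag{1}$$
Each has negatively associated terms by Property IV.3(2), so Hoeffding's inequality applies [12]. Each is within $\sqrt d/M=o(\Delta)$ of $\Delta$, except with probability $2e^{-h/(2M^4)}$.

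Next apply Property IV.3(3), with unit weights, to all $2^h$ subsets of a row of bins. Except with probability $2^{h+1}e^{-2h}$,
$$\sum_{b\in\text{row}}(v(b)-M\sqrt d)_+\le\max_{t\ge0}\big(3\sqrt{dth}+4h-Mt\sqrt d\big)=\frac{9h\sqrt d}{4M}+4h=o(h\sqrt d). \tag{2}$$
Fix early layers for which these estimates hold everywhere.

*ii. One removal for both kinds of bin.* Start with all weights equal to 1. From each late slot going from leaf $\ell$ to port $m$ of spine $\sigma$, remove
$$\frac{u(m)\,u(\ell,\sigma)}{d_1\Delta}\le1 .$$
A host has $d_1/n$ late slots per port in expectation. By (1), the expected removals are
$$\begin{aligned}
\text{at port } m:\quad&\frac{u(m)}{h\Delta}\sum_\ell u(\ell,\sigma)=(1+o(1))\,u(m),\\
\text{at uplink }(\ell,\sigma):\quad&\frac{u(\ell,\sigma)}{h\Delta}\sum_{m\in\sigma}u(m)=(1+o(1))\,u(\ell,\sigma),\\
\text{at a host of }\ell:\quad&\frac1{n\Delta}\sum_\sigma u(\ell,\sigma)\sum_{m\in\sigma}u(m)=(1+o(1))\,\Delta .
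\end{aligned}$$

*iii. The late fluctuations.* A row fixes either the leaf or the spine. The removal from any subset of a row therefore has the product form of Property IV.3(3), with $\mu\le d_1h$. The same is true of its number of late slots.

Take a union bound over all subsets, and then consider the members with positive and with negative deviations separately. In every row, the absolute deviations of the removals and late counts from their means sum to $O(h\sqrt{d_1})=o(h\sqrt d)$.

Now
$$e_0(b)\le d_0+u(b)+(v(b)-M\sqrt d)_+ .$$
Adding $e_1(b)$ and subtracting the removal, (1) and (2) show that every row of bins has overflow $o(h\sqrt d)$.

*iv. The host budgets.* If a host has lost more than $\Delta$, scale its removals down to total $\Delta$. By ii and iii, this restores only $o(h\sqrt d)$ weight per leaf. Each leaf pool now has overflow $o(h\sqrt d)$, and each group pool has overflow $o(n\sqrt d)$.

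The total failure probability is $O(h^3)\big(e^{-h^{3/5}/2}+2^he^{-2h}\big)=O(h^{-5})$. ∎

**Property IV.6.** Fix $\varepsilon>0$ and let $d=\lceil W+(1/\sqrt{2\pi}+\varepsilon/3)\sqrt W\rceil$. For large $h$ and $W$, with probability $1-O(h^{-5})$, every group can select $W$ slots per host with at most $d+3$ in every bin.

*Proof.* Start from Property IV.5. Apply Property IV.4 to the group pools and then to the leaf pools. Every bin has weight at most $d$, and every host retains at least $d-\Delta-o(\sqrt d)\ge W+3$.

By the Beck–Fiala theorem [13], numbers in $[0,1]$ that each occur in at most three prescribed sums can be rounded to $\{0,1\}$ while changing each sum by at most 3. Each slot occurs in one host, one port and one uplink. Round, then discard any surplus slots. ∎

The fractional weights can be found by a linear program that depends only on the seed and the group's view. If it is infeasible, the group uses any $W$ slots per host.

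### C. Intermediate group bound

**Property IV.7.** Given the selection of Property IV.6, each intermediate group can choose leaves so that transit packets add at most $d+3$ to each downlink and at most $d$ to each uplink.

*Proof.* Form a bipartite multigraph with one edge per 2-indirect packet, joining its entry spine to its exit spine. Entry degrees are at most $h(d+3)$ by Property IV.6. Exit degrees are at most $hd$ by Property IV.2.

Split each entry vertex into $d+3$ vertices and each exit vertex into $d$ vertices, all of degree at most $h$. By König's theorem, the result has a proper edge colouring with $h$ colours. Use the colours as leaves. ∎

### D. Discussion

Every switch-to-switch sub-link has two contributions, which total at most $2d+3$.

| Sub-link | At most $d+3$ | At most $d$ |
|---|---|---|
| uplink | own packets | transit packets |
| global | first hops | second hops |
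| downlink | transit packets | final descents |

We have proved the following.

**Theorem IV.8.** For every $\varepsilon>0$, all sufficiently large $h$ and $W$, and every wiring, there is a local sprayer with the following guarantee. On any fixed permutation, with probability $1-O(h^{-5})$, all loads are at most
$$2W+\big(\sqrt{2/\pi}+\varepsilon\big)\sqrt W .$$
No relation between $h$ and $W$ is required.

**Observation IV.9.** There is an absolute constant $C$ such that, for *all* $h\ge2$ and $W\ge1$, some local sprayer has ratio at most $2+C/\sqrt W$ with probability at least 99% on any fixed permutation. For bounded $h$, use Observation III.1. For large $h$, use Theorem IV.8, padding the batch with dummy packets if $W$ is small.

## V. Oversubscription: the matching lower bound

**Section Overview V.1.** We show that every successful local sprayer behaves as if it made reservations. Different groups' choices can be combined freely, so each global sub-link must hold a first-hop allowance together with second-hop allowances. An indirect packet needs room on both of its hops, and any mismatch between the allowances is wasted. Finally, senders with many destination groups force the second-hop allowances to fluctuate, because packets are indivisible.

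Consider a sequence of instances with $W\to\infty$ and $W=o(n^{2/3})$. Let $\Lambda=2W+c\sqrt W$ for a constant $c\in[0,1]$. A global sub-link is *overloaded* if its load exceeds $\Lambda$. Suppose that, on every permutation, the sprayer avoids overload with probability at least a constant $p>0$. We prove that $c\ge\sqrt{2/\pi}$.

Fix a large integer $K$. Set $D=K\lceil(n\sqrt W)^{1/2}\rceil$ and $\eta=D/n$. Our range of $W$ gives
$$W=o(D),\qquad \eta W=o(\sqrt W). \tag{3}$$
Asymptotic notation may depend on $K$ and $p$. We let $K$ grow only at the end.

### A. The hard patterns

Number the groups modulo $n+1$. In every group, mark in the same way $D$ disjoint *atoms* of $\lfloor n/D\rfloor$ hosts. Each remaining host always sends to its counterpart in the next group, and we ignore its packets. Atoms are mapped to atoms in host order.

**Notation V.2.** We use two kinds of view.

- The *fine view* of group $s$ sends atom $u$ to atom $u$ of group $s+u$, for each $u\in[D]$. All fine views together form a permutation.
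- A *block* is a pair $\beta=(y,B)$, where $y$ is a group and $B\subset[D]$ has size $D/K$. The *coarse view* $(a;\beta_1,\dots,\beta_K)$ sends the $i$-th run of $D/K$ atoms of $a$ onto $\beta_i$. It is *proper* if its $K+1$ groups are distinct.

A *random coarse view* has independent uniform entries. A *random view from $a$* has its first entry set to $a$. A *random view into $\beta$* has one uniformly chosen block position set to $\beta$.

A *sample* is drawn as follows, with fresh randomness for every choice.

1. Choose uniform groups $a,y$ and a uniform ordered partition $B_1,\dots,B_K$ of $[D]$ into equal parts.
2. Draw $K$ random views from $a$.
3. For each $i$, draw $K$ random views into $(y,B_i)$.

A *selection* takes one view from step 2. For each $i$, it also takes either one of the views into $(y,B_i)$, or the fine views of all groups $y-u$ with $u\in B_i$. There are $K(K+1)^K$ selections.

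The sample's *footprint* is the interval $\{y-D,\dots,y+D\}$ together with the $O(1)$ other groups drawn. The sample is *separated* if those other groups are distinct and lie outside the interval. This has probability $1-O(\eta)$.

In a separated sample, the views of any selection have distinct senders and disjoint destinations. For a given seed, call a sample *good* if it is separated and the packets of no selection cause an overload.

**Property V.3.** For some seed, a sample is good with probability $1-O(\eta)$.

*Proof.* A *test* is a sample with a uniform selection. It is *bad* if it is separated and that selection causes an overload. Let $\delta$ be the probability of a bad test, as a function of the seed. The footprint of a random test meets any fixed footprint with probability at most some $\gamma=O(\eta)$.

Draw an infinite sequence of independent tests. Keep each separated test whose footprint avoids all earlier footprints. Finitely many are kept, and their selected views extend to a permutation. The unassigned hosts come in whole atoms, so the extension can avoid fixed points. This permutation is independent of the seed. By locality, a bad kept test causes an overload in it.

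The probability that test $j$ is bad, while every earlier test is not bad and avoids its footprint, is at least $\delta(1-\delta-\gamma)_+^{j-1}$. These events are disjoint, so an overload occurs with probability at least $\delta/(\delta+\gamma)$. Averaging over seeds gives
$$p\le\mathbb E\frac{\gamma}{\delta+\gamma}.$$
Some seed therefore has $\delta\le\gamma/p$. A union bound over the $O(1)$ selections finishes the proof. ∎

We fix this seed from now on.

### B. Global sub-link allowances

**Notation V.4.** For any group $m$, we count packets whose intermediate group is $m$.

- $F(a,m)$ counts those of a random view from $a$.
- $R(\beta,m)$ counts those that a random view into $\beta$ sends to $\beta$.
- $X_u(m,y)$ counts those that the fine view of $y-u$ sends to $y$. Put $X_B=\sum_{u\in B}X_u$ and $X=X_{[D]}$.

We set the counts of a coarse view to zero if it is improper or causes an overload by itself. We set all $X_u(\cdot,y)$ to zero if the $D$ fine views feeding $y$ together cause an overload. All these counts, including $X$, are then at most $\Lambda$.

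The *allowance* $\hat F(a,m)$ is the maximum of $K$ independent copies of $F(a,m)$. For $\beta=(y,B)$, the allowance $\hat R(\beta,m)$ is the maximum of $X_B(m,y)$ and $K$ independent copies of $R(\beta,m)$. Arguments omitted inside an expectation are independent and uniform. Finally, let $\mu_m=\mathbb E_yX(m,y)$.

**Property V.5.** We have
$$\mathbb E\hat F+K\,\mathbb E\hat R\le2W+(c+o(1))\sqrt W, \tag{4}$$
$$\mathbb EF=K\,\mathbb ER=W-o(\sqrt W),\qquad K\,\mathbb EX_B=\mathbb EX=W-o(\sqrt W), \tag{5}$$
$$\mathbb E|\mu_m-W|=O(\sqrt W). \tag{6}$$

*Proof.* In a good sample, take the selection that attains all the maxima on the sub-link $a\to y$. The view from $a$ uses this sub-link as a first hop, and the other views use it as a second hop. Hence
$$\hat F(a,y)+\sum_{i=1}^K\hat R\big((y,B_i),a\big)\le\Lambda . \tag{7}$$
In any sample, the left side is at most $(K+1)\Lambda$. Property V.3 and (3) give (4).

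A coarse view that is not zeroed sends between $(n-D)W$ and $nW$ packets, at most $K\Lambda$ of them directly. If the fine counts of $y$ are not zeroed, it also receives between $(n-D)W$ and $nW$ packets, at most $D\Lambda$ of them directly. In both cases the average count over the $n+1$ choices of $m$ lies between $W-O(\eta W)$ and $W$.

Nothing in a good sample is zeroed, so zeroing has probability $O(\eta)$. A random view into a uniform block is a random coarse view with a uniformly marked block, so $\mathbb EF=K\,\mathbb ER$. This proves (5).

Let $\nu_a=\mathbb E[F\mid a]\le W$, and let $\delta_a$ be the probability that the sample is not good, given $a$. By (7), $\nu_a+\mu_a\le\Lambda+\Lambda\delta_a$. Thus
$$(\mu_a-W)_+\le c\sqrt W+(W-\nu_a)+\Lambda\delta_a .$$
The right side has mean $O(\sqrt W)$. Together with (5), this gives (6). ∎

Since $c\le1$ and $\mathbb E\hat F\ge\mathbb EF$, for large instances (4) and (5) imply
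$$(\mathbb E\hat F-\mathbb EF)+K(\mathbb E\hat R-\mathbb ER)\le2\sqrt W,\qquad K(\mathbb E\hat R-\mathbb EX_B)\le2\sqrt W. \tag{8}$$

We now compare allowances along a path. Draw a random coarse view $(a;\beta_1,\dots,\beta_K)$ and an independent uniform group $m$. With fresh randomness, draw $\hat F=\hat F(a,m)$ and $\hat R_i=\hat R(\beta_i,m)$. Given $m$, these $K+1$ variables are independent, and the $\hat R_i$ are identically distributed. Define the *mismatch*
$$Q=\mathbb E\Big|\hat F-\sum_i\hat R_i\Big|.$$

**Property V.6.** $Q\le\big(c+\frac4{K-1}+o(1)\big)\sqrt W$.

*Proof.* Suppose the drawn view sends $R_i^0$ packets to $\beta_i$ through $m$, and put $F^0=\sum_iR_i^0$. Then
$$F^0\le\min\Big(\hat F,\sum_i\hat R_i\Big)+(F^0-\hat F)_++\sum_i(R_i^0-\hat R_i)_+ . \tag{9}$$

For i.i.d. variables $U_j$ with running maxima $M_j$, the increments $\mathbb EM_{j+1}-\mathbb EM_j=\mathbb E(U_{j+1}-M_j)_+$ are nonincreasing. Therefore
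$$\mathbb E(U_{K+1}-M_K)_+\le\frac{\mathbb EM_K-\mathbb EU_1}{K-1}.$$
Apply this to $F^0$ given $(a,m)$. For a uniform index $I$, apply it also to $R_I^0$ given $(\beta_I,m)$, using that $\hat R_I$ is at least a maximum of $K$ independent copies. By (8), the last two terms of (9) have total mean at most $2\sqrt W/(K-1)$.

Since $2\min(x,x')=x+x'-|x-x'|$, taking expectations in (9) gives
$$2\,\mathbb EF\le\mathbb E\hat F+K\,\mathbb E\hat R-Q+\frac{4\sqrt W}{K-1}.$$
Now use (4) and (5). ∎

### C. The unavoidable mismatch

**Property V.7.** $Q\ge\big(\sqrt{2/\pi}-\varepsilon_K-o(1)\big)\sqrt W$, where $\varepsilon_K$ depends only on $K$ and tends to $0$ as $K\to\infty$.

*Proof.* Let $s_m=K\,\mathbb E[\hat R\mid m]-\mu_m\ge0$. Call $m$ *typical* if $|\mu_m-W|\le W^{3/4}$ and $s_m\le K^{1/4}\sqrt W$. By (6), (8) and Markov's inequality, this has probability at least $1-2K^{-1/4}-o(1)$. Condition on a typical $m$. The estimates below are uniform in this $m$ and in the real number $t$.

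*i. Indivisible packets force fluctuations.* Order $[D]$ uniformly at random. Let $B$ be its first $D/K$ elements, and let $B'$ be its first $\mathrm{Bin}(D,1/K)$ elements, with this length drawn independently. Then $B'$ contains each atom independently with probability $1/K$. Each atom lies in exactly one of $B,B'$ with probability at most $1/\sqrt D$. By (3),
$$\mathbb E|X_B-X_{B'}|\le\Lambda/\sqrt D=o(\sqrt W).$$

Given $y$, each $X_u$ is a fixed integer. The variable $X_u\mathbf 1[u\in B']$ dominates $\mathrm{Bin}(X_u,1/K)$ in convex order, because it has the same mean and takes only the two extreme values. Summing over $u$, $X_{B'}$ dominates $\mathrm{Bin}(X,1/K)$.

The function $j\mapsto\mathbb E(\mathrm{Bin}(j,1/K)-t)_+$ is nondecreasing and convex. Apply Jensen's inequality over $y$ and use $\hat R\ge X_B$:
$$\mathbb E(\hat R-t)_+\ge\mathbb E\big(\mathrm{Bin}(\lfloor\mu_m\rfloor,1/K)-t\big)_+-o(\sqrt W).$$

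Put $Y=(\hat R-\mu_m/K)/\sqrt{W/K}$, and let $V$ be normal with mean $0$ and variance $1-1/K$. The central limit theorem, in Wasserstein distance, gives
$$\mathbb E(Y-t)_+\ge\mathbb E(V-t)_+-o(1). \tag{10}$$
Moreover, $\theta:=\mathbb EY=s_m/\sqrt{KW}$ lies in $[0,K^{-1/4}]$.

*ii. A small slack cannot hide them.* Choose $\tau\in[-\infty,\infty)$ so that $V'=\max(V,\tau)$ has mean $\theta$. For $t\ge\tau$, we have $\mathbb E(V'-t)_+=\mathbb E(V-t)_+$. For $t<\tau$, we have $\mathbb E(V'-t)_+=\theta-t\le\mathbb E(Y-t)_+$. So (10) also holds with $V'$ in place of $V$. The means of $Y$ and $V'$ agree and $|x|=2x_+-x$, so
$$\mathbb E|Y-t|\ge\mathbb E|V'-t|-o(1). \tag{11}$$

Let $\zeta_K^2$ be the supremum of $\mathbb E(V'-V)^2$ over $\theta\in[0,K^{-1/4}]$. As $K\to\infty$, $\tau\to-\infty$ uniformly over this range, so $\zeta_K\to0$.

*iii. Summing the blocks.* Take $K$ independent copies, and use (11) to replace the $Y_i$ by the $V_i'$ one at a time. The variable $\sum_i(V_i'-V_i)$ has mean $K\theta$ and standard deviation at most $\zeta_K\sqrt K$. Hence
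$$\mathbb E\Big|\sum_iY_i-t\Big|\ge\mathbb E\Big|\sum_iV_i+K\theta-t\Big|-\zeta_K\sqrt K-o(1)\ge\sqrt{\frac{2(K-1)}\pi}-\zeta_K\sqrt K-o(1).$$
The last step uses that $\sum_iV_i$ is centred normal with variance $K-1$.

Given $m$, $\hat F$ is independent of the $\hat R_i$, so we may condition on it and absorb it into $t$. Rescaling and averaging over typical $m$ gives
$$\frac Q{\sqrt W}\ge(1-2K^{-1/4})\left(\sqrt{\frac{2(1-1/K)}\pi}-\zeta_K\right)-o(1).$$
This has the required form. ∎

### D. Discussion

Properties V.6 and V.7 give $c+4/(K-1)\ge\sqrt{2/\pi}-\varepsilon_K$ for every large $K$. Hence $c\ge\sqrt{2/\pi}$. The argument applies to every constant $p>0$ and every subsequence of instances, which proves the following.

**Theorem V.8.** Fix $\varepsilon>0$, and let $W\to\infty$ with $W=o(h^{4/3})$. For every wiring and every local sprayer, there is a permutation on which, with probability $1-o(1)$, some global sub-link has load greater than
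$$2W+\big(\sqrt{2/\pi}-\varepsilon\big)\sqrt W .$$

**Observation V.9.** The proof uses only global sub-links. Extra leaf-spine capacity therefore cannot improve the bound, and neither can a better Z matrix, which in [1] counts the 1-indirect routes between groups.

**Question V.10.** Does the lower bound extend to all $W\to\infty$ with $W=o(h^2)$? Our proof needs (3) and does not reach this range. Some restriction is necessary. If $n$ divides $W$, splitting each flow equally over the ports and colouring as in Property IV.7 gives loads of at most $2W$.

## VI. Conclusion

For permutation traffic with $W\to\infty$ and $W=o(h^{4/3})$, the best ratio that a local sprayer can guarantee with high probability is
$$\left(2+(1+o(1))\sqrt{\frac{2}{\pi W}}\right):1,$$
for every global wiring. The dependence on the radix in the load bounds of [1] can thus be removed by changing the sprayer, and the remaining term cannot be reduced within this model.

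These results are asymptotic, and they concern packet counts in a planned batch. They do not bound flow completion times under congestion control. In the stated range, a smaller second term requires leaving the model, for example by giving senders information about other groups' traffic or by allowing more than two global hops.
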